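# Strassen's recursion has the least Frobenius growth factor among its integer variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dumas, Pernet and Sedoglavic lowered the Frobenius growth factor of Strassen's formula from $12+2\sqrt2\approx14.83$ to $2\sqrt2+16/\sqrt3\approx12.07$ by a change of basis involving $\sqrt3$. We determine which coefficients this gain requires when the whole recursion is optimized. We consider all algorithms for $2^\ell\times2^\ell$ matrices made of $\ell\ge1$ full levels of seven-product formulas, with an arbitrary change of basis of the entire matrices at every recursive call. First, we prove that over any field none of them is sparser than Strassen's original recursion, in geometric mean over the products. Hence the least growth factor with integer coefficients is exactly $(12+2\sqrt2)^\ell$. Second, coefficients $0,\pm2^i$ come within a factor $1.27$ of the real minimum, at every depth. Third, rational coefficients attain the real minimum if and only if $\ell\ge3$.

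## 1 Introduction

All formulas multiplying $2\times2$ matrices with seven products are obtained from Strassen's [13] by changes of basis, called isotropies [11]. Isotropies do not preserve accuracy. Bini and Lotti [6] showed that Strassen's formula minimizes a max-norm error factor among the formulas with coefficients $0,\pm2^i$. For the Frobenius growth factor $\gamma_{2,1}$ of Dai and Lim [7], Dumas, Pernet and Sedoglavic [8, 9] improved Strassen's value $\gamma_S$ to $\gamma_*$, where

$$\gamma_S=12+2\sqrt2,\qquad \gamma_*=2\sqrt2+16/\sqrt3 .$$

Xie et al. [14] then proved that $\gamma_*$ is the minimum over the real orbit.

The optimal formula contains $\sqrt3$, and its approximations in [8] contain fractions. Strassen's formula has integer coefficients, so it is valid over every ring and maps integers to integers at each step. We ask whether **any of the gain can be kept with integer coefficients**.

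For one level this is a finite question. For $\ell$ levels there is much more freedom. Each recursive call may use its own formula, as in [3], and may change the bases of its entire operands. At the root alone this offers the group $\mathrm{GL}_{2^\ell}(\mathbb Z)^3$. The convexity argument of [14] does not see integrality. Nor can one presume that product bases are best, since Kronecker powers can have polynomially sparser factorizations than the obvious ones [1].

We call these algorithms *trees*, and prove that the answer is no for trees of every depth. The reason is a sparsity theorem valid over any field. Its proof attaches to each product a random set of pivots, and shows by a parity argument that the entropy of these pivots must increase along the recursion.

Once fractions are allowed, optimizing the whole tree does help. No fixed rational $2\times2$ formula has growth rate $\gamma_*$. Yet trees with coefficients $0,\pm2^i$ have this rate, and from depth three on there are exactly optimal rational trees. Both constructions add only $O(n^2)$ operations to a fixed rational recursion.

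| Coefficients | Earlier constructions | Here, over all real trees |
|---|---|---|
| integers | $\gamma_S^\ell$ [13] | the minimum is $\gamma_S^\ell$ |
| rationals, denominator $D$ | | at least $\gamma_S^\ell/D$ |
| $0,\pm2^i$ | $(2\sqrt2+75/8)^\ell\approx12.203^\ell$ [8] | the infimum is in $[\gamma_*^\ell,\,1.27\,\gamma_*^\ell]$ |
| rationals | approximations of $\gamma_*^\ell$ [8] | $\gamma_*^\ell$ is attained iff $\ell\ge3$ |

*Table 1: The growth factor $\gamma_{2,1}$ for $\ell\ge1$ levels and a scalar base case.*

Section 2 defines trees. Section 3 proves the sparsity theorem and Section 4 applies it to integer algorithms. Section 5 presents the two constructions with fractions.

## 2 Recursive algorithms seen as trees

Let $\mathbb K$ be a field and put $\langle M,A\rangle=\sum M_{ij}A_{ij}$. We write $\|M\|_0$ for the number of nonzero entries of $M$. Over $\mathbb R$ or $\mathbb C$, we put $\|M\|_q=(\sum|M_{ij}|^q)^{1/q}$, so that $\|M\|_2$ is the Frobenius norm. The symbol $\log$ denotes the logarithm in base 2.

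**Definition 1.** An *algorithm* of size $n$ is a finite family $\mathcal T$ of triples $(L,R,P)$ of $n\times n$ matrices, its *terms*, such that

$$AB=\sum_{(L,R,P)\in\mathcal T}\langle L,A\rangle\langle R,B\rangle\,P^\top\quad\text{for all }A,B .$$

Over $\mathbb R$ or $\mathbb C$, its *growth factors* are

$$\gamma_{q,s}(\mathcal T)=\sum_{(L,R,P)\in\mathcal T}\bigl(\|L\|_q\|R\|_q\|P\|_q\bigr)^s,\qquad 0<q,s<\infty .$$

Thus $\gamma_{2,1}$ is the factor minimized in [8], and $\gamma_{2,2}$ is the mean-square functional of [14].

We identify terms that have the same tensor $L\otimes R\otimes P$. An algorithm has coefficients in a given set if each term has a representative with entries in that set. The *denominator* of a rational algorithm is the least positive integer $D$ for which all tensors $D\cdot L\otimes R\otimes P$ are integral.

An *isotropy* $g=(U,V,W)\in\mathrm{GL}_n(\mathbb K)^3$ maps an algorithm $\mathcal T$ to the algorithm $g\diamond\mathcal T$ with terms

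$$(ULV^{-1},\;VRW^{-1},\;WPU^{-1}).$$

Running $g\diamond\mathcal T$ amounts to running $\mathcal T$ on $U^\top AV^{-\top}$ and $V^\top BW^{-\top}$ and transforming the result back. We abbreviate $(U,U,U)\diamond\mathcal T$ to $U\diamond\mathcal T$.

We use a well-known symmetric form of Strassen's formula (see e.g. [10]). Let

$$x_1=\begin{bmatrix}1\\0\end{bmatrix},\quad x_2=\begin{bmatrix}0\\-1\end{bmatrix},\quad x_3=\begin{bmatrix}-1\\1\end{bmatrix},\quad \Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad y_a=\Omega x_a .$$

The $x_a$ sum to zero and are pairwise independent over every field. Strassen's formula $\mathcal S$ consists of the *central* term $(I_2,I_2,I_2)$ and the six terms

$$\bigl(\operatorname{sgn}(\pi)\,x_ay_b^\top,\;x_cy_a^\top,\;x_by_c^\top\bigr),\qquad \pi=(a,b,c)\in\mathfrak S_3. \tag{1}$$

**Definition 2.** Fix a base size $n_0\ge1$. A *tree* of depth $0$ is the image under an isotropy of the conventional algorithm $(e_ie_j^\top,e_je_h^\top,e_he_i^\top)_{i,j,h\le n_0}$. A tree of depth $\ell\ge1$ and size $n=n_02^\ell$ is an algorithm

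$$g\diamond\bigl\{(L_t\otimes L',\,R_t\otimes R',\,P_t\otimes P') : 1\le t\le7,\ (L',R',P')\in\mathcal T_t\bigr\}.$$

Here $(L_t,R_t,P_t)$ are the terms of $\mathcal S$, the $\mathcal T_t$ are any seven trees of depth $\ell-1$, and $g\in\mathrm{GL}_n(\mathbb K)^3$ is arbitrary.

Strassen's recursion $\mathcal S_\ell$ is the tree in which all isotropies are trivial. By [11], trees include every recursion of uniform depth that uses some seven-product formula at each node. An alternative basis implementation [5, 8] of a tree computes the same products, so it has the same terms. Conditions on coefficients always concern the final terms: the isotropies used to build an integer tree need not be integral.

Each term of a tree comes from a path that selects one of the seven products at each level. For $Z\subseteq\{1,\dots,\ell\}$, let $\mathcal T_Z$ be the family of terms whose path selects the central product exactly at the levels in $Z$. Throughout, we write

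$$z=|Z|,\qquad k=\ell-z,\qquad d=2^z .$$

Then $\mathcal T_Z$ has $n_0^36^k$ terms, and all their matrices have rank $d$. The next definition describes the factors of these matrices.

**Definition 3.** A *frame* of type $(z,k)$ is a random $n_02^{z+k}\times2^z$ matrix $X$ built by the following rules, in which $U$ is a deterministic invertible matrix.

- **(F0)** Type $(0,0)$: $X=Ue_j$, with $j$ uniform in $\{1,\dots,n_0\}$.
- **(F1)** $X=U(I_2\otimes X')$, where $X'$ is a frame of type $(z-1,k)$.
- **(F2)** $X=U(x_a\otimes X')$. Here a uniform $\pi\in\mathfrak S_3$ is drawn, $a=a(\pi)$ is uniform in $\{1,2,3\}$, and given $\pi$, the matrix $X'$ is a frame of type $(z,k-1)$ that may depend on $\pi$.

**Lemma 4.** *A uniformly random term of $\mathcal T_Z$ can be written $(\pm X_1X_2^\top,\,X_3X_4^\top,\,X_5X_6^\top)$, where each $X_i$ is a frame of type $(z,k)$.*

*Proof.* We use induction on the depth and treat $L$; the cases of $R$ and $P$ are the same. At depth $0$, we have $L=(Ue_i)(V^{-\top}e_j)^\top$. Otherwise, write $L'=\pm X_1'X_2'^\top$ in the selected subtree. If the first product is central, take $X_1=U(I_2\otimes X_1')$ and $X_2=V^{-\top}(I_2\otimes X_2')$. If not, by (1), take $X_1=U(x_a\otimes X_1')$ and $X_2=V^{-\top}(\Omega\otimes I)(x_b\otimes X_2')$. ∎

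The six frames are dependent. We will only add expectations, so this does not matter.

## 3 Sparsity bound along orbits

Let $X$ be a matrix with $d$ independent columns. A *pivot set* of $X$ is a set $S$ of $d$ rows such that the submatrix $X_S$ is invertible. Let $\mathcal B(X)$ be the convex hull of the indicator vectors of the pivot sets, and put

$$H(p)=\sum_j\eta(p_j),\qquad \eta(t)=-t\log t,\quad\eta(0)=0 .$$

This entropy on the base polytope of a matroid is used in [2] to count bases. We use it to count nonzero entries.

**Lemma 5.** *Let $X$ and $Y$ each have $d$ independent columns. For all $p\in\mathcal B(X)$ and $p'\in\mathcal B(Y)$,*

$$\log\|XY^\top\|_0\ \ge\ \log d+\frac{H(p)+H(p')}{d}.$$

*Proof.* Draw independent pivot sets $S$ of $X$ and $S'$ of $Y$, with $\Pr(i\in S)=p_i$ and $\Pr(j\in S')=p'_j$. The submatrix $X_SY_{S'}^\top$ of $XY^\top$ is invertible, so its determinant has a nonzero monomial. Choosing one selects $d$ nonzero entries, one in each row of $S$ and one in each column of $S'$.

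Let $w_{ij}$ be the probability that entry $(i,j)$ is selected. Then

$$w_{ij}\le p_ip'_j,\qquad \sum_jw_{ij}=p_i,\qquad\sum_iw_{ij}=p'_j .$$

The probability distribution $w/d$ is carried by the nonzero entries of $XY^\top$. Summing over the pairs with $w_{ij}>0$, we get

$$\log\|XY^\top\|_0\ \ge\ \sum\frac{w_{ij}}d\log\frac d{w_{ij}}\ \ge\ \log d+\frac1d\sum w_{ij}\log\frac1{p_ip'_j}.$$

The last sum equals $H(p)+H(p')$. ∎

We now construct pivots of large entropy. For the induction we strengthen the statement in two ways. We allow $m$ copies of the frame, mixed by an arbitrary matrix, and we require all rows to be used equally on average.

**Lemma 6.** *Let $X$ be an $n\times d$ frame of type $(z,k)$, let $m\ge1$ and let $G\in\mathrm{GL}_{mn}(\mathbb K)$. One can choose a vector $p\in\mathcal B\bigl(G(I_m\otimes X)\bigr)$ for each outcome so that*

$$\mathbb E\,p_j=\frac dn\ \text{ for every row }j,\qquad\qquad\mathbb E\,H(p)\ge\frac{mdk}3 .$$

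*Proof.* We use induction on $z+k$, for all $m$ and $G$ at once. Replacing $G$ by $G(I_m\otimes U)$, we may assume $U=I$ in Definition 3.

*Rule (F0).* The blocks $G(I_m\otimes e_j)$ partition the columns of $G$. The Laplace expansion of $\det G$ along these blocks has a nonzero term. This term partitions the rows into pivot sets, one for each block. Let $p$ be the indicator of the pivot set of the selected block. Each coordinate has mean $1/n_0$, and $H(p)=0$.

*Rule (F1).* We have $I_m\otimes X=I_{2m}\otimes X'$. The induction hypothesis with parameters $(2m,n/2,d/2)$ is the claim.

*Rule (F2).* Put $G_a=G(I_m\otimes x_a\otimes I_{n/2})$, so that $G(I_m\otimes X)=G_a(I_m\otimes X')$. For $a\ne b$, the square matrix $[G_a\,|\,G_b]$ is invertible because $x_a$ and $x_b$ are independent. For each of the three pairs $\{a,b\}$, Laplace expansion therefore gives a partition

$$\{1,\dots,mn\}=J_{ab}\sqcup J_{ba},$$

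where $J_{ab}$ is a pivot set of $G_a$ and $J_{ba}$ is a pivot set of $G_b$. In particular,

$$\text{every row lies in exactly three of the six sets }J_{ab}. \tag{2}$$

Condition on $\pi$. Let $a=a(\pi)$ and let $b,c$ be the two other indices. For $e\in\{b,c\}$, apply the induction hypothesis to $X'$ and to the invertible matrix $(G_a)_{J_{ae}}$. Extending the resulting vector by zeros gives $p^e\in\mathcal B\bigl(G_a(I_m\otimes X')\bigr)$, supported on $J_{ae}$, with

$$\mathbb E[p^e_j\mid\pi]=\frac{2d}n\quad(j\in J_{ae}),\qquad\mathbb E[H(p^e)\mid\pi]\ge\frac{md(k-1)}3 .$$

Set $p=(p^b+p^c)/2$. Each of the six sets $J_{ae}$ is used with weight $1/6$, so (2) gives $\mathbb E\,p_j=3\cdot\frac16\cdot\frac{2d}n=\frac dn$.

It remains to bound the entropy. By concavity, $\eta(p_j)\ge\frac12\bigl(\eta(p^b_j)+\eta(p^c_j)\bigr)$ for every $j$. Let $N_a$ be the symmetric difference of $J_{ab}$ and $J_{ac}$. For $j\in N_a$, one of $p_j^b,p_j^c$ vanishes. Since $\eta(t/2)=\eta(t)/2+t/2$, the two sides then differ by exactly $p_j$. Hence

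$$H(p)\ \ge\ \frac{H(p^b)+H(p^c)}2+\sum_{j\in N_a}p_j .$$

For $j\in N_a$ we have $\mathbb E[p_j\mid\pi]=d/n$. Therefore

$$\mathbb E\,H(p)\ \ge\ \frac{md(k-1)}3+\frac dn\cdot\frac{|N_1|+|N_2|+|N_3|}3 .$$

A row outside $N_1\cup N_2\cup N_3$ would lie in an even number of the six sets, contradicting (2). Thus $|N_1|+|N_2|+|N_3|\ge mn$, and $\mathbb E\,H(p)\ge mdk/3$. ∎

**Theorem 7.** *Let $\mathcal T$ be a tree of depth $\ell$ over any field, and let $Z\subseteq\{1,\dots,\ell\}$. The geometric mean of $\|L\|_0$ over $\mathcal T_Z$ is at least $2^{z+2k/3}$. The same holds for $R$ and for $P$. All these bounds are equalities for $\mathcal S_\ell$.*

*Proof.* Write $L=\pm X_1X_2^\top$ by Lemma 4. Apply Lemma 6 to both frames, with $m=1$ and $G=I$. Lemma 5 then gives

$$\mathbb E\log\|L\|_0\ \ge\ z+\frac1d\Bigl(\frac{dk}3+\frac{dk}3\Bigr)=z+\frac{2k}3 .$$

The same argument applies to $R$ and $P$.

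In $\mathcal S_\ell$, a central level doubles $\|L\|_0$. Any other level multiplies it by $\|x_a\|_0\|y_b\|_0$, and each of these two numbers is $2$ with probability $1/3$ and $1$ otherwise. This gives equality. ∎

The bound does not hold term by term: Winograd's variant has a term with $\|L\|_0=\|R\|_0=\|P\|_0=1$. The theorem says that the other terms always pay for such savings.

## 4 Growth factor over the integers

**Theorem 8.** *Let $\mathcal T$ be a tree of depth $\ell$ over $\mathbb C$, and let $\mu$ be the least modulus of a nonzero entry of its tensors $L\otimes R\otimes P$. For all $q,s>0$,*

$$\gamma_{q,s}(\mathcal T)\ \ge\ \mu^s\,n_0^3\bigl(8^{s/q}+6\cdot4^{s/q}\bigr)^\ell=\mu^s\,\gamma_{q,s}(\mathcal S_\ell).$$

*In particular, $\mathcal S_\ell$ minimizes every $\gamma_{q,s}$ among integer trees of depth $\ell$ and base size $n_0$, and*

$$\min_{\mathcal T\text{ integer}}\gamma_{2,1}(\mathcal T)=n_0^3\,(12+2\sqrt2)^\ell .$$

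*A rational tree with denominator $D$ has $\gamma_{2,1}\ge n_0^3\gamma_S^\ell/D$.*

*Proof.* The tensor $L\otimes R\otimes P$ has $\nu=\|L\|_0\|R\|_0\|P\|_0$ nonzero entries, so $\|L\|_q\|R\|_q\|P\|_q\ge\mu\,\nu^{1/q}$. By Theorem 7, the geometric mean of $\nu$ over $\mathcal T_Z$ is at least $8^z4^k$. The arithmetic-geometric mean inequality on each $\mathcal T_Z$ gives

$$\gamma_{q,s}(\mathcal T)\ \ge\ \mu^s\sum_Zn_0^3\,6^k\,(8^z4^k)^{s/q}=\mu^sn_0^3\bigl(8^{s/q}+6\cdot4^{s/q}\bigr)^\ell .$$

Each term in (1) contains $x_3$ once and $y_3$ once. Hence every term of $(\mathcal S_\ell)_Z$ has $\nu=8^z4^k$, with nonzero entries $\pm1$. This gives the value of $\gamma_{q,s}(\mathcal S_\ell)$. Finally, $\mu\ge1$ for an integer tree, and $\mu\ge1/D$ for denominator $D$. ∎

Growth factors usually appear in upper bounds on the error. The next statement gives lower bounds on the error itself, and on the word length needed for exact evaluation.

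**Corollary 9.** *Let $\mathcal T$ be an integer tree of depth $\ell$ and size $n$.*

1. *Let $A,B$ have independent uniform $\pm1$ entries. Multiply each product $\langle L,A\rangle\langle R,B\rangle$ by $1+\delta$, with independent uniform $\delta=\pm\varepsilon$, and perform all other operations exactly. Then the result $\widehat C$ satisfies $\mathbb E\|\widehat C-AB\|_2^2\ge4^\ell n^3\varepsilon^2$.*
2. *The operand growth $\log\max\{|\langle L,A\rangle|:|A_{ij}|\le1\}$, averaged over all terms, is at least $5\ell/7$ bits. The same holds for $R$.*

*Both bounds are equalities for $\mathcal S_\ell$.*

*Proof.* By independence, the expectation in the first claim is $\varepsilon^2\gamma_{2,2}(\mathcal T)$. This is at least $\varepsilon^2n_0^332^\ell=4^\ell n^3\varepsilon^2$. The maximum in the second claim is $\|L\|_1\ge\|L\|_0$. For a uniform term, $z$ has mean $\ell/7$, so $z+2k/3$ has mean $5\ell/7$. Theorem 7 concludes. ∎

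The perturbations in the first claim are allowed by the standard floating-point model, so the bound also applies to the worst case in that model. For comparison, the conventional algorithm gives $n^3\varepsilon^2$, and the optimal recursion of [8] gives $(25/9)^\ell n^3\varepsilon^2$ [14].

Theorem 8 differs from earlier optimality results in its scope. Those of [6] concern a single $2\times2$ formula. Those of [14] concern real coefficients and Kronecker products of $2\times2$ isotropies. Moran, Schwartz and Yuan [12] study whether an orbit contains a rational or integer point, whereas we minimize over such points.

The theorem concerns factors summed over all outputs. For the factor $\max_{i,j}\sum\|L\|_1\|R\|_1|P_{ij}|$ of [3], averaging over $(i,j)$ gives the lower bound $n_08^\ell$ for integer trees. We do not claim that $\mathcal S_\ell$ minimizes that factor, since varying the formula between calls can spread the error more evenly [3].

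## 5 Upper and lower bounds with fractions

In this section trees are real. Put

$$\Theta_0=\begin{bmatrix}2&1\\0&1\end{bmatrix},\qquad\Delta=\begin{bmatrix}1&0\\0&\sqrt3\end{bmatrix},\qquad\Theta=\frac{\Delta\Theta_0}{\sqrt{2\sqrt3}},\qquad\tau=\frac2{\sqrt3}.$$

For an invertible $2\times2$ matrix $M$ we have $M^{-\top}\Omega=\Omega M/\det M$. Hence $M\diamond\mathcal S$ keeps the central term and replaces $x_ay_b^\top$ by $(Mx_a)(\Omega Mx_b)^\top/\det M$.

The vectors $\Theta_0x_a$ are $(2,0)^\top$, $(-1,-1)^\top$ and $(-1,1)^\top$. So the formula $\mathcal F=\Theta_0\diamond\mathcal S$ has coefficients in $\{0,\pm\frac12,\pm1\}$.

Next, $\det\Theta=1$, and the vectors $v_a=\Theta x_a$ have squared length $\tau$ and pairwise angles of $120^\circ$. So $\mathcal D=\Theta\diamond\mathcal S=\Delta\diamond\mathcal F$ has $\gamma_{2,1}=2\sqrt2+6\tau^3=\gamma_*$. Up to an orthogonal isotropy, it is the optimal formula of [8].

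Let $\mathcal F_\ell$ and $\mathcal D_\ell$ be the recursions of these formulas over the conventional base case. Index rows from $0$, and let $h(j)$ be the number of ones in the binary expansion of $\lfloor j/n_0\rfloor$. Then

$$\mathcal D_\ell=\Delta_\ell\diamond\mathcal F_\ell,\qquad\Delta_\ell=\Delta^{\otimes\ell}\otimes I_{n_0}=\operatorname{diag}\bigl(3^{h(j)/2}\bigr). \tag{3}$$

Our benchmark is the following extension of the bound of [14] to trees. Its proof is in Appendix A.1.

**Proposition 10.** *Every real tree of depth $\ell$ has $\gamma_{2,1}\ge n_0^3\gamma_*^\ell=\gamma_{2,1}(\mathcal D_\ell)$.*

### 5.1 Powers of two

Replacing $\sqrt3$ by $2$ in $\Delta$ gives the value $2\sqrt2+75/8$ found in [8], and the loss is repeated at every level. We instead round the entries of $\Delta_\ell$, so that a loss occurs only once.

**Theorem 11.** *For every $\ell$ and $n_0$, there is a tree with coefficients in $\{0\}\cup\{\pm2^i:i\in\mathbb Z\}$ such that*

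$$\gamma_{2,1}\ \le\ \Bigl(\frac3{4\ln2}\Bigr)^3n_0^3\gamma_*^\ell\ <\ 1.27\,n_0^3\gamma_*^\ell .$$

*It consists of $\mathcal F_\ell$ and input-independent row and column scalings by powers of two. Its denominator satisfies $\log D\le5.4\,\ell+3$.*

*Proof.* Let $\alpha=\log\sqrt3$. For $\theta\in[0,1)$, with braces denoting the fractional part, put

$$\Sigma_\theta=\operatorname{diag}\bigl(2^{\lfloor\alpha h(j)+\theta\rfloor}\bigr)=2^\theta\Lambda_\theta\Delta_\ell,\qquad\Lambda_\theta=\operatorname{diag}\bigl(2^{-\{\alpha h(j)+\theta\}}\bigr).$$

Consider the tree $(\Sigma_{\theta_1},\Sigma_{\theta_2},\Sigma_{\theta_3})\diamond\mathcal F_\ell$. Its nonzero coefficients are signed powers of two, of modulus at least $2^{-(1+\alpha)\ell-1}$. As $3(1+\alpha)<5.4$, the bound on $D$ follows.

By (3), this tree equals $(\Lambda_{\theta_1},\Lambda_{\theta_2},\Lambda_{\theta_3})\diamond\mathcal D_\ell$. Take the $\theta_i$ independent and uniform. Each fractional part is then uniform, so for any matrix $L$,

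$$\mathbb E\|\Lambda_{\theta_1}L\Lambda_{\theta_2}^{-1}\|_2^2=\|L\|_2^2\int_0^14^{-t}dt\int_0^14^tdt=\Bigl(\frac3{4\ln2}\Bigr)^2\|L\|_2^2 .$$

Two applications of Cauchy–Schwarz give the Loomis–Whitney inequality

$$\mathbb E\bigl[f_1(\theta_1,\theta_2)f_2(\theta_2,\theta_3)f_3(\theta_3,\theta_1)\bigr]\le\prod_{i=1}^3(\mathbb Ef_i^2)^{1/2}.$$

Apply it to the three norms of each term and sum over the terms. This shows that the mean of $\gamma_{2,1}$ obeys the stated bound, so some choice of the $\theta_i$ does. ∎

Since $\Sigma_\theta$ takes at most $\ell+1$ values, there are at most $(\ell+1)^3$ candidates. The improvement is asymptotic: this guarantee overtakes the power-of-two formula of [8] only beyond depth 20.

Theorems 8 and 11, with $\log(\gamma_S/\gamma_*)>0.297$, determine the necessary size of the denominators up to a constant factor.

**Corollary 12.** *Fix $C\ge1.27$. The least denominator $D$ of a rational tree of depth $\ell$ with $\gamma_{2,1}\le C\,n_0^3\gamma_*^\ell$ satisfies*

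$$0.297\,\ell-\log C\ \le\ \log D\ \le\ 5.4\,\ell+3 .$$

### 5.2 Exact optimum with rational coefficients

**Theorem 13.** *Let $n_0=1$ and $\ell\ge1$. There is a real tree of depth $\ell$ with rational coefficients and $\gamma_{2,1}=\gamma_*^\ell$ if and only if $\ell\ge3$. In that case its coefficients can be taken in $\mathbb Z[1/6]$, and it can be run with $O(n^2)$ more operations than $\mathcal F_\ell$.*

*Proof.* The impossibility for $\ell\le2$ is proved in Appendix A.2. Let $\ell\ge3$. The matrix

$$Q=\begin{bmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{bmatrix}$$

satisfies $QQ^\top=3I_4$. There are $2^{\ell-1}$ indices $j$ with $h(j)$ odd, so they can be split into groups of four. Let $O$ be the orthogonal matrix that acts as $Q/\sqrt3$ on each group and as the identity on the other indices.

Then $U=O\Delta_\ell$ is an integer matrix, and $U^{-1}=\Delta_\ell^{-2}U^\top$ has entries in $\mathbb Z[1/3]$. Both have at most three nonzero entries in each row and column. So $U\diamond\mathcal F_\ell$ has the stated coefficients and cost. By (3) it equals $O\diamond\mathcal D_\ell$, and orthogonal isotropies preserve Frobenius norms. ∎

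## 6 Conclusion and future work

Among recursions of seven-product formulas of uniform depth, with arbitrary changes of basis, integer coefficients give no improvement on Strassen's Frobenius growth factor. Improving it by a factor $\lambda$ requires a denominator of at least $\lambda$. Powers of two recover the optimal rate, and the primes $2$ and $3$ recover the exact optimum from depth three on.

These lower bounds do not cover algorithms built on other base formulas, and it would be useful to know which formulas admit an analogue of Lemma 6. The exact trade-off between growth factor and denominator, between the two constants of Corollary 12, also remains open.

## A Supplementary materials

### A.1 Proof of Proposition 10

The argument follows Section 3, with Gram determinants in place of entropies. Its basic step is the Gaussian case of the geometric Brascamp–Lieb inequality (see [4]), which we prove in the form needed.

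Let $\Gamma$ be positive definite and let $E$ have orthonormal columns. Then

$$\log\det(E^\top\Gamma E)\ \ge\ \operatorname{Trace}(EE^\top\log\Gamma), \tag{4}$$

and equality implies that the range of $E$ is invariant under $\Gamma$. To see this, rotate the columns of $E$ so that $E^\top\Gamma E$ is diagonal. For each column $e$, Jensen's inequality gives $\log(e^\top\Gamma e)\ge e^\top(\log\Gamma)e$, with equality only if $e$ is an eigenvector.

**Lemma 14.** *Let $X$ be a real $n\times d$ frame of type $(z,k)$, all of whose matrices $U$ have determinant $\pm1$. For every $m\ge1$ and every positive definite $\Gamma$ of order $mn$,*

$$\mathbb E\log\det\bigl((I_m\otimes X)^\top\Gamma(I_m\otimes X)\bigr)\ \ge\ \frac dn\log\det\Gamma+mdk\log\tau .$$

*Proof.* We use induction on $z+k$. A left factor of $X$ with determinant $\pm1$ can be absorbed into $\Gamma$ without changing $\det\Gamma$. For (F0), average (4) over $E=I_m\otimes e_j$. For (F1), replace $m$ by $2m$.

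For (F2), write $X=U'(v_a\otimes X')$ with $U'=U(\Theta^{-1}\otimes I)$, and absorb $U'$. The matrices $E_a=\tau^{-1/2}\,I_m\otimes v_a\otimes I_{n/2}$ have orthonormal columns, and $\frac13\sum_aE_aE_a^\top=\frac12I$. Put $\Gamma_a=\tau E_a^\top\Gamma E_a$. By (4),

$$\frac13\sum_a\log\det\Gamma_a\ \ge\ \frac12\log\det\Gamma+\frac{mn}2\log\tau. \tag{5}$$

Given $\pi$, the induction hypothesis bounds the conditional expectation from below by $\frac{2d}n\log\det\Gamma_a+md(k-1)\log\tau$. Average over $\pi$ and use (5). ∎

Multiplying a matrix of an isotropy by a nonzero scalar does not change the terms. We may therefore assume that all matrices used to build the tree have determinant $\pm1$. For $L=\pm X_1X_2^\top$ as in Lemma 4, the arithmetic-geometric mean inequality on the squared nonzero singular values gives

$$\|L\|_2^2\ \ge\ d\,\bigl(\det(X_1^\top X_1)\det(X_2^\top X_2)\bigr)^{1/d}.$$

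Lemma 14 with $m=1$ and $\Gamma=I$ yields $\mathbb E\log\|L\|_2^2\ge z+2k\log\tau$, and likewise for $R$ and $P$. The geometric mean of $\|L\|_2\|R\|_2\|P\|_2$ over $\mathcal T_Z$ is thus at least $(2\sqrt2)^z\tau^{3k}$. Summing as in Theorem 8 gives $\gamma_{2,1}\ge n_0^3(2\sqrt2+6\tau^3)^\ell=n_0^3\gamma_*^\ell$. ∎

### A.2 No rational optimum at depths one and two

Suppose that a rational tree with $n_0=1$ and $\ell\in\{1,2\}$ has $\gamma_{2,1}=\gamma_*^\ell$. Then every inequality in A.1 is an equality. Consider the frame $X=X_1$ for $Z=\emptyset$. Its outcomes span the column spaces of rational rank-one matrices, so they span rational lines.

We need two observations.

First, equality in (5) with $m=1$ forces $\Gamma=I_2\otimes\Gamma'$. Indeed, each subspace $v_a\otimes\mathbb R^{n/2}$ is invariant, so $\Gamma(v_a\otimes u)=v_a\otimes\Gamma'_au$ for some $\Gamma_a'$. Summing over $a$ gives $\sum_av_a\otimes\Gamma_a'u=0$. Since $\sum_a v_a=0$ is the only relation among the $v_a$ up to scaling, the three $\Gamma'_a$ coincide.

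Second, a plane spanned by two rational lines at $60^\circ$ has a rational orthogonal basis with squared lengths $c$ and $3c$. To obtain it, split a nonzero rational vector of one line into its components along and orthogonal to the other line.

*Depth one.* Here $X=\pm U'v_a$, and $U'^\top U'$ is scalar by the first observation. So $\mathbb Q^2$ contains rational lines at $60^\circ$. It therefore has a basis with Gram determinant $3c^2$. This is impossible, because the Gram determinant of a basis of $\mathbb Q^2$ is a rational square.

*Depth two.* Here $X=\pm U'(v_a\otimes U'_\pi v_{a'})$, with $a'$ uniform. Equality at the first level gives $U'^\top U'=I_2\otimes\Gamma'$. Equality at the second level shows that each $U_\pi'^\top\Gamma'U'_\pi$ is scalar. Hence each plane $\Pi_a=U'(v_a\otimes\mathbb R^2)$ is spanned by rational lines at $60^\circ$. Let $f_1,f_2$ be a rational orthogonal basis of $\Pi_1$ with squared lengths $c$ and $3c$.

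The orthogonal projection $\operatorname{pr}$ onto $\Pi_2$ is rational, and it maps $U'(v_1\otimes u)$ to $-\frac12U'(v_2\otimes u)$. So the rational map $\rho=\mathrm{id}-4\operatorname{pr}$ satisfies

$$\rho\bigl(U'(v_1\otimes u)\bigr)=U'\bigl((v_1+2v_2)\otimes u\bigr).$$

The vector $v_1+2v_2$ is orthogonal to $v_1$ and has squared length $3\tau$. Therefore $f_1,\ \rho(f_2)/3,\ f_2,\ \rho(f_1)$ is an orthogonal basis of $\mathbb Q^4$ with squared lengths $c,c,3c,3c$.

View $\mathbb Q^4$ as the rational quaternions. Multiplication by $f_1^{-1}$ is a rational similarity, so we may assume $c=1$. The diagonal quadratic forms $(1,1,3,3)$ and $(1,1,1,1)$ are then equivalent over $\mathbb Q$. By Witt cancellation, so are $(3,3)$ and $(1,1)$. This is impossible, because $3$ is not a sum of two rational squares. ∎
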